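\documentclass[aps,prx,10pt,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal General Contraction Orders of Tree Tensor Networks\\
in Time Polynomial in the Input and Output Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stoian, Milbradt, and Mendl showed how to find the cheapest \emph{linear} contraction order of a tree tensor network. We treat \emph{general} orders, for all tree tensor networks whose bonds have size at least two. We find an optimal general order, outer products included, in time polynomial in the number of entries of the input and output tensors. The algorithm rests on exchange arguments that confine the intermediate tensors of an optimal order to a small, explicit family. For every fixed $\eps>0$, we also find an order within a factor $1+\eps$ of the optimum in time polynomial in the number of input entries alone. Finally, we show that the exact algorithm cannot be freed from the output size, and that the approximation scheme cannot be made fully polynomial, unless $\mathrm{P}=\mathrm{NP}$.
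\end{abstract}

\maketitle

\section{Introduction}

A tensor network is evaluated by merging two tensors at a time. The number of multiplications spent can vary enormously with the order of these steps, and minimizing it is NP-hard for arbitrary networks~\cite{lam}. Trees are the natural first class on which to ask for an exact algorithm.

Stoian, Milbradt, and Mendl~\cite{smm} gave one for \emph{linear} orders without outer products, in which a single tensor absorbs all others one by one. This restriction can be expensive. A closed perfect binary tree with $n$ tensors and bonds of size $\chi$ can be contracted from the leaves to the root at cost at most $n\chi^3$. Every linear order costs $\chi^{\Omega(\log n)}$, since the tree has cutwidth $\Omega(\log n)$~\cite{lengauer}. Whether optimal \emph{general} orders of tree tensor networks can be found efficiently was posed as an open problem in an early version of that work~\cite{early}. In this paper, we answer the question when time is measured against the number of tensor entries.

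\textbf{Prior Work.} The algorithm \texttt{TensorIKKBZ} of Ref.~\cite{smm} adapts a join ordering method~\cite{ik,kbz,monma} and takes $\mathcal{O}(n^2)$ operations. Its extension to general orders, \texttt{LinDP}, is a heuristic, as is the optimizer of Gray and Kourtis~\cite{cotengra}. The exact search of Pfeifer et al.~\cite{pfeifer} takes exponential time in the worst case.

Xu et al.~\cite{xu19} minimize the cost of the most expensive step on trees in polynomial time. This approximates the total cost within a factor $n-1$, the best guarantee for general orders that we know of. Later, Xu et al.~\cite{xu23} proved that minimizing the total cost is NP-hard on stars. Their reduction relies on outer products, and its central tensor has exponentially many entries. Exact polynomial algorithms are classical for matrix chains~\cite{hushing}. Recently, Ottavy et al.~\cite{ottavy} gave a fully polynomial approximation scheme for ordering pure outer products.

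\textbf{Contribution.} Let $N$ be the total number of entries of the input tensors and $D$ the number of entries of the output. Reading the former and writing the latter already takes $N+D$ steps. Like Ref.~\cite{pfeifer}, and unlike Ref.~\cite{smm}, we assume that every bond has size at least two. We prove the following for general orders of tree tensor networks.
\begin{enumerate}
\item An optimal order can be found in time polynomial in $N+D$ (Thm.~\ref{thm:exact}). This is our main result.
\item For closed networks, $\mathcal{O}(n\log n)$ arithmetic operations suffice if the degree is bounded or outer products are forbidden (Thm.~\ref{thm:closed}). This covers the two tree topologies benchmarked in Ref.~\cite{smm}.
\item For fixed $\eps>0$, a $(1+\eps)$-approximate order can be found in time polynomial in $N$. If no bond is larger than the product of the other legs at either of its ends, the time is polynomial even in the binary encoding of the leg sizes (Thm.~\ref{thm:ptas}).
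\item Approximating the optimum within a factor $1+1/n$ is NP-hard, even if $N$ is polynomial in $n$ (Thm.~\ref{thm:hard}).
\end{enumerate}
Thus the $n^{\mathcal{O}(1)}$ running time of \texttt{TensorIKKBZ} cannot carry over to general orders on all trees unless $\mathrm{P}=\mathrm{NP}$. Our results are theoretical, and we report no experiments.

\section{Background}

\subsection{Tensor Contraction}

A tree tensor network is a tree $T=(V,E)$ on $n$ tensors. Each edge, or \emph{bond}, $e$ has an integer size $w_e\ge 2$. We merge the open legs of a tensor $v$ into one leg of size $d_v$, with $d_v=1$ if there are none. We call $v$ \emph{open} if $d_v\ge2$. The network is \emph{closed} if it has no open tensor.

For $S\subseteq V$, let $\partial S$ be the set of bonds with exactly one end in $S$. The \emph{legs} of $S$ are these bonds and the open legs in $S$. Contracting $S$ gives a tensor of size
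\[
\#S=\prod_{v\in S}d_v\prod_{e\in\partial S}w_e .
\]
We write $N=\sum_v\#v$, $M=\max_v\#v$, and $D=\#V$. For disjoint sets $A$ and $B$, let $w(A,B)$ be the product of the sizes of the bonds between them. Contracting $A$ with $B$ costs the product of the sizes of all legs involved, namely
\begin{equation}\label{eq:cost}
c(A,B)=\frac{\#A\,\#B}{w(A,B)}=w(A,B)\,\#(A\cup B)=\sqrt{\#A\,\#B\,\#(A\cup B)} .
\end{equation}
If no bond joins $A$ and $B$, the step is an \emph{outer product}.

\subsection{Contraction Tree and Cost}

A general order is described by a \emph{contraction tree} $\tau$, a rooted binary tree with leaf set $V$. The set of leaves below a node is a \emph{cluster}, and we identify nodes with their clusters. The cost $\C(\tau)$ is the sum of $c(A,B)$ over all pairs of siblings $A,B$. This is the cost function of Ref.~\cite{smm}. We denote its minimum over all contraction trees by $\OPT(T)$.

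We call $\tau$ \emph{connected} if it has no outer product, or equivalently if every cluster is connected in $T$. By default, outer products are allowed. All four theorems also hold if only connected trees are admitted, and we point out where the proofs differ.

\section{Algorithm}

\begin{theorem}\label{thm:exact}
For every tree tensor network with bonds of size at least two, an optimal contraction tree can be computed in time polynomial in $N+D$. The same holds for an optimal connected contraction tree.
\end{theorem}

The algorithm is a dynamic program over clusters. A tree can have exponentially many connected subsets of small size $\#S$, so a cap on the cost, as in Ref.~\cite{pfeifer}, is not enough by itself. There are two obstacles: branches without open legs, and long chains of matrices. We deal with them in turn. The lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Closed Branches}

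Suppose that $T$ has an open tensor. Its \emph{core} is the smallest subtree containing all open tensors. We regard the core as a network by deleting the bonds that leave it. The remaining tensors form trees hanging from the core. The \emph{children} of a tensor $u$ are its neighbors that are farther from the core than $u$, and $V_u$ consists of $u$ and its descendants.

If $v$ is a child of $u$, then $V_v$ contracts to a vector. The \emph{star} of $u$ is the network formed by $u$ and these vectors, with all other legs of $u$ regarded as open.

\begin{lemma}\label{lem:branch}
If $T$ has an open tensor, then some optimal contraction tree has every $V_u$ as a cluster. Hence optimal trees for the core and for the stars combine into an optimal tree for $T$. The same holds among connected trees.
\end{lemma}

Stars are easy to solve. Let $\Delta$ be the maximum degree of $T$. Dynamic programming over all subsets solves a star in $\mathcal{O}(3^\Delta)$ operations, and $3^\Delta\le M^2$ because $2^\Delta\le M$. Without outer products, $u$ absorbs the vectors one at a time. Absorbing them by decreasing size minimizes the cost of every step at once.

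Closed networks reduce to open ones. We use the observation of Evenbly and Pfeifer~\cite{evenbly} that the contraction tree of a closed network can be rerooted.

\begin{lemma}\label{lem:reroot}
Let $T$ be closed, $n\ge2$, and let $r$ be a leaf of $T$. Let $T-r$ be the network in which $r$ is removed and its bond becomes an open leg. Then $\OPT(T)=\OPT(T-r)+\min_e w_e$. An optimal tree for $T$ is obtained in linear time from the tree of Lemma~\ref{lem:branch} for $T-r$.
\end{lemma}

\subsection{Outer Products}

Every leaf of a core with at least two tensors is open. In such a network, outer products are of no use. The proof iterates the three-tensor comparison of Pfeifer et al.~\cite{pfeifer}.

\begin{lemma}\label{lem:outer}
If every leaf of $T$ is open, then some optimal contraction tree is connected.
\end{lemma}

\subsection{Matrix Chains}

Assume for this subsection that every leaf of $T$ is open. A \emph{matrix} is a tensor of degree two that is not open. All other tensors are \emph{junctions}. A \emph{chain} is a path between two junctions whose inner vertices are all matrices. Every bond lies on exactly one chain.

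\begin{definition}
A bond is \emph{marked} if it is the first or the last bond of its size on its chain.
\end{definition}

For example, on a chain with bond sizes $4,7,4,7,4,7$, all bonds except the third and fourth are marked. A chain may be arbitrarily long, but it has at most two marked bonds of each size. The next lemma says that the unmarked bonds can almost be ignored. It is in the spirit of the fan structure that Hu and Shing~\cite{hushing} found for a single matrix chain. Here, however, work on one chain may be interleaved with work anywhere else in the network.

\begin{lemma}\label{lem:marked}
If every leaf of $T$ is open, then there is an optimal contraction tree that is connected and in which every cluster containing a junction has at most one unmarked bond among its legs.
\end{lemma}

For $\beta\ge1$, let $\F_\beta$ be the family of connected sets $S\subseteq V$ of the following two kinds:
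\begin{itemize}
\item $S$ consists of matrices;
\item $S$ contains a junction, $\#S\le\beta$, and $\partial S$ contains at most one unmarked bond.
\end{itemize}

\begin{lemma}\label{lem:count}
If every leaf of $T$ is open, then $|\F_\beta|\le n^2+2n\beta^4$, and $\F_\beta$ can be listed in time polynomial in $n$, $\beta$, and the length of the input.
\end{lemma}

\subsection{Pseudocode}

For a network with an open tensor, the algorithm is as follows.
\begin{enumerate}
\item Compute the core, and solve the star of every tensor.
\item Set $\beta=nMD$ and list the family $\F_\beta$ of the core.
\item Set $\mathtt{dp}[\{v\}]=0$. For the other sets $S\in\F_\beta$, by increasing cardinality, compute
\begin{equation}\label{eq:dp}
\mathtt{dp}[S]=\min_e\bigl(w_e\,\#S+\mathtt{dp}[A_e]+\mathtt{dp}[B_e]\bigr).
\end{equation}
Here $e$ ranges over the bonds that split $S$ into two sets $A_e,B_e\in\F_\beta$, and $\min\varnothing=\infty$.
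\item Reconstruct the tree for the core and attach the trees for the stars.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Root the core anywhere and contract it from the leaves to the root. Each step involves only open legs and the bonds of one original tensor, so it costs at most $MD$. Hence the optimum of the core is at most $\beta$, and so is the size of every cluster of an optimal tree. All clusters of the tree from Lemma~\ref{lem:marked} therefore lie in $\F_\beta$, and Eq.~\eqref{eq:dp} finds an optimal tree for the core. This tree is connected, so it serves both variants of the problem. By Lemma~\ref{lem:branch}, the output is optimal. Since $n,M\le N$, Lemma~\ref{lem:count} bounds the running time by a polynomial in $N+D$.

Closed networks are handled by Lemma~\ref{lem:reroot}. For connected trees of a closed network, we instead try each bond as the last one to be contracted. Each of its two sides is then a network with one open tensor.
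\end{proof}

\subsection{Few Open Tensors}

With few open tensors, the number of operations does not depend on the leg sizes at all.

\begin{theorem}\label{thm:closed}
Let $T$ be a tree tensor network with bonds of size at least two, $k$ open tensors, and maximum degree $\Delta$. An optimal connected contraction tree can be computed with $n^{k+\mathcal{O}(1)}$ arithmetic operations, and with $\mathcal{O}(n\log n)$ if $k\le1$. An optimal contraction tree with outer products allowed takes $\mathcal{O}(3^\Delta n)$ further operations.
\end{theorem}

The proof is in Appendix~\ref{app:closed}. A polynomial dependence on $\Delta$ in the last bound is ruled out by the hardness of stars~\cite{xu23}, unless $\mathrm{P}=\mathrm{NP}$.

\section{Approximation for Large Outputs}

The output size $D$ may be exponential in $N$. In that regime we approximate.

\begin{definition}
A network is \emph{reduced} if $w_e^2\le\#v$ for every bond $e$ and both ends $v$ of $e$.
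\end{definition}

If the inequality fails, then $v$, reshaped into a matrix with row index $e$, has rank less than $w_e$. The bond could then be made smaller without changing the result. Thus every tree representation of a tensor with minimal bond sizes is reduced.

\begin{theorem}\label{thm:ptas}
Let $T$ be a tree tensor network with bonds of size at least two, let $L$ be the length of the binary encoding of the tree and its leg sizes, and let $0<\eps\le1$. A contraction tree of cost at most $(1+\eps)\OPT(T)$ can be computed in time
\[
(N/\eps)^{\mathcal{O}(1)}+(L/\eps)^{\mathcal{O}(1/\eps^2)} .
\]
The same holds for connected trees and their optimum. If $T$ is reduced, the first term can be dropped.
\end{theorem}

\subsection{Reduced Networks}

In a reduced network every leaf is open, so Lemma~\ref{lem:outer} applies. Moreover, adding a neighbor $v$ to a connected set through a bond $e$ multiplies its size by $\#v/w_e^2\ge1$. Hence
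\begin{equation}\label{eq:mono}
\#S\le\#S'\quad\text{for all connected sets } S\subseteq S' .
\end{equation}

We read a connected tree from its root, as a process that cuts bonds until the pieces are single tensors. We then slice the process into levels by the size of the largest piece, as Charikar and Chatziafratis~\cite{cc} do for hierarchical clustering. The levels are grouped into windows of constant length, and each window is solved from scratch. This restart idea is due to Sitters~\cite{sitters}, who used it for minimum latency problems. It applies here because, by Eq.~\eqref{eq:mono}, additional cuts never enlarge a piece.

\begin{lemma}\label{lem:reduced}
For a reduced network and $0<\eps\le1$, a connected tree of cost at most $(1+\eps)^3\OPT(T)$ can be computed in time $(L/\eps)^{\mathcal{O}(1/\eps^2)}$.
\end{lemma}

\subsection{Arbitrary Tree Networks}

Contractions that shrink a tensor are a common preprocessing step, cf.~Ref.~\cite{cotengra}. We need the following guarantee for them.

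\begin{lemma}\label{lem:safe}
Let $e=uv$ be a bond with $\#v<w_e^2$, and let $T/e$ be the network obtained by contracting it. Then $\#\{u,v\}<\#u$, $c(u,v)\le M^2$, and $\OPT(T/e)\le\OPT(T)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Let $n\ge2$. If $T$ is reduced, apply Lemma~\ref{lem:reduced}. Otherwise, if $D\le nM^2/\eps$, apply Theorem~\ref{thm:exact}, which then takes time $(N/\eps)^{\mathcal{O}(1)}$.

In the remaining case, contract bonds as in Lemma~\ref{lem:safe} until the network is reduced. The largest tensor size never grows, so these steps cost at most $nM^2<\eps D\le\eps\,\OPT(T)$ in total. The optimum does not grow either. Finishing with Lemma~\ref{lem:reduced} gives a connected tree of cost at most $((1+\eps)^3+\eps)\OPT(T)\le(1+8\eps)\OPT(T)$. Since the optimum among connected trees is at least $\OPT(T)$, this covers both variants. Finally, replace $\eps$ by $\eps/8$.
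\end{proof}

\section{Hardness}

\begin{theorem}\label{thm:hard}
It is NP-hard to approximate $\OPT(T)$ within a factor $1+1/n$, even for reduced tree tensor networks in which every tensor has at most three legs and every leg has size between $2$ and $n$. The same holds for the optimum among connected trees.
\end{theorem}

These networks have $N\le n^4$. So, unless $\mathrm{P}=\mathrm{NP}$, the parameter $D$ cannot be dropped from Theorem~\ref{thm:exact}, and the time in Theorem~\ref{thm:ptas} cannot be made polynomial in $N$ and $1/\eps$.

The proof, in Appendix~\ref{app:hard}, attaches many small branches to a path with large bonds. Each branch should be cut at exactly one of its two bonds. To second order, the total cost is a positive definite quadratic function of these choices, and its minimum encodes an exact cover.

\section{Conclusion}

We showed that, for tree tensor networks with bonds of size at least two, the optimal general contraction order can be found in time polynomial in the number of input and output entries. In time polynomial in the number of input entries alone, the problem admits an approximation scheme. Unless $\mathrm{P}=\mathrm{NP}$, it admits neither an exact algorithm nor a fully polynomial scheme in that measure.

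\textbf{Future Work.} We do not know whether networks that are not reduced admit an approximation scheme polynomial in $L$. It is also open whether the exact problem is polynomial in $n$ when all leg sizes are bounded by a constant. Finally, we have not optimized the exponent in Theorem~\ref{thm:exact}, which is too large for practical use.

\appendix

\section{Proofs}\label{app:proofs}

The cost of a contraction tree makes sense for real leg sizes and depends continuously on them. As there are finitely many trees, the following holds for all sufficiently small $\eta>0$. If every leg size is increased by $\eta$ or $2\eta$, then every optimal tree of the perturbed network is optimal for the original one. The same is true among connected trees. (Values $d_v=1$ are not legs and stay unchanged.)

For Lemmas~\ref{lem:branch}, \ref{lem:outer}, and~\ref{lem:marked} we may therefore assume that \emph{all legs have real size greater than $2$}. Under this assumption we show that \emph{every} optimal tree has the stated property. The perturbation is used only in the analysis.

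\subsection{Lemma~\ref{lem:branch}}

\begin{proof}
Let $\tau$ be optimal. We use induction on $n$. If $T$ equals its core, there is nothing to prove. Otherwise, let $u$ be the parent of a tensor farthest from the core, so that all children of $u$ are leaves of $T$. Let $X$ be the sibling of the leaf $u$ in $\tau$, and put $o=\#X/w(u,X)$. Then $c(u,X)=o\,\#u$.

Suppose that $o>1$, and thus $o>2$. Take a child $v$ of $u$, attached by a bond of size $w>2$. Note that $X\ne\{v\}$. Delete the leaf $v$ from $\tau$, suppress its parent, and replace the leaf $u$ by the contraction of $u$ with $v$. The new step costs $\#u$. Every surviving step involves the same legs as before, except that the bond $uv$ is gone. So no step gets more expensive, and the step $(u,X)$ saves $o\,\#u\,(1-1/w)>\#u$. This contradicts optimality. If $\tau$ is connected, then so is the new tree, because $v$ is only added to clusters that contain $u$.

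Hence $o=1$. This means that $X$ has no open tensor and that all bonds leaving $X$ end in $u$. So $X$ is a union of components of $T-u$ without open tensors, that is, a set of children of $u$. Merge the cluster $\{u\}\cup X$ into one tensor. The result is a smaller tree network with the same core, and the part of $\tau$ above this cluster is optimal for it. By induction, every $V_x$ is a cluster of $\tau$.

A tree with all $V_x$ as clusters consists of one tree for each star and one for the core. These can be chosen independently, and their costs add up.
\end{proof}

\subsection{Lemma~\ref{lem:reroot}}

\begin{proof}
In a closed network, $\#S=\#(V\setminus S)$. Suppress the root of a contraction tree to get an unrooted tree. Each inner node splits $V$ into three sets $A,B,C$. By Eq.~\eqref{eq:cost}, it costs $\sqrt{\#A\,\#B\,\#C}$, wherever the root was. The root itself costs the size of either of its children, which is at least $\min_e w_e$.

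Deleting the leaf $r$ is a bijection from unrooted trees on $V$ to contraction trees of $T-r$, and it preserves the costs of the inner nodes. Hence $\OPT(T)\ge\OPT(T-r)+\min_e w_e$.

The core of $T-r$ is the neighbor of $r$. So the tree of Lemma~\ref{lem:branch} has one side of every bond of $T$ as a cluster. Reattach $r$ and place the root on the edge that corresponds to a smallest bond. This gives equality.
\end{proof}

\subsection{Lemma~\ref{lem:outer}}

\begin{proof}
Add a vertex $\infty$, joined to each open tensor $v$ by an edge of size $d_v$. Let $\tau$ be optimal. Consider a cluster $S\neq V$ with children $A,B$ and sibling $C$, and let $O$ consist of all other vertices, including $\infty$. Let $\Pi$ be the product of the six values $w(\cdot,\cdot)$ between $A,B,C,O$. Then
\[
c(A,B)+c(S,C)=\Pi\left(\frac1{w(C,O)}+\frac1{w(A,B)}\right).
\]
Contracting $A,B,C$ in one of the other two ways gives the same expression for another pairing of the four sets, and changes no other step. Let $H$ be the graph on $\{A,B,C,O\}$ in which two sets are adjacent if an edge joins them. We claim:
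\begin{equation}\label{eq:star}
\text{if } w(A,B)=1 \text{ or } w(C,O)=1, \text{ then } H \text{ is a star.}
\end{equation}
Indeed, the two steps then cost more than $\Pi$. A pairing that is a perfect matching of $H$ would cost less than $\Pi$, so $H$ has no perfect matching. A connected graph on four vertices without a perfect matching is a star.

Say that a cluster \emph{swallows} its sibling if all legs of the sibling lead to it. We show that this never happens. Otherwise, let $S$ be a minimal cluster that swallows its sibling $C$. If $S=\{u\}$, then $C$ is a union of components of $T-u$ without open tensors. This is impossible, since each component contains a leaf of $T$. So $S$ has children $A,B$, and $w(C,O)=1$. By~\eqref{eq:star}, $H$ is a star, and its center is $A$ or $B$. That center swallows the other child, contradicting minimality.

Now suppose that $\tau$ has an outer product, and let $S=A\cup B$ be a maximal cluster formed by one. Since $T$ is connected, $S\ne V$. By~\eqref{eq:star}, $H$ is a star, and its center is neither $A$ nor $B$. By maximality, $C$ is adjacent to $A$ or $B$, so the center is $C$. Then $C$ swallows $S$, a contradiction.
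\end{proof}

\subsection{Lemma~\ref{lem:marked}}

\begin{proof}
Increase the unmarked bonds by $2\eta$ and all other legs by $\eta$. Let $\tau$ be optimal for the perturbed network. By the previous proof, $\tau$ is connected.

Fix an unmarked bond $e$. Its chain now has a strictly smaller bond on each side of $e$. Let $g$ and $g'$ be the nearest such bonds, let $I$ be the set of matrices between them, and let $u$ and $u'$ be the ends of $g$ and $g'$ outside $I$. Every bond with both ends in $I$ is strictly larger than both $g$ and $g'$. Call a cluster \emph{outer} if it is not contained in $I$.

\emph{Claim. If $e$ is a leg of an outer cluster $S$, then the sibling of $S$ is contained in $I$.}

The claim implies the lemma. A cluster $S$ that contains a junction is outer. If $e\in\partial S$, then $e$ is the only bond from $S$ to $I\setminus S$, because $S$ is connected. So $e$ is the bond that joins $S$ to its sibling. There is only one such bond, and hence at most one unmarked bond in $\partial S$.

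To prove the claim, let $A_1,\dots,A_q$ be the maximal clusters contained in $I$. They are intervals that partition $I$, and we number them from $u$ to $u'$. Let $f_{i-1}$ and $f_i$ be the two legs of $A_i$, so that $f_0=g$ and $f_q=g'$. An outer cluster contains each $A_i$ or is disjoint from it.

The sibling $B_i$ of $A_i$ is outer, by maximality. It is adjacent to $A_i$ and contains exactly one of $u,u'$. Exactly one of its legs is among $f_0,\dots,f_q$. If $R_i$ is the product of the sizes of its other legs, then
\[
c(A_i,B_i)=R_i\,w_{f_{i-1}}w_{f_i}.
\]
Choose $j$ with $R_j$ minimal. By symmetry, assume that $u\in B_j$. Build a new tree as follows. Detach the subtrees $A_i$ for $i\ne j$ and suppress their parents. Then replace the step $(A_j,B_j)$ by $q$ steps, in which $B_j\setminus I$ absorbs $A_1,\dots,A_q$ in this order. The new steps cost
\[
R_j\sum_{i=1}^q w_{f_{i-1}}w_{f_i}\le\sum_{i=1}^q c(A_i,B_i).
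\]

The steps inside the $A_i$ are unchanged. Every other step contracts two outer clusters $X,Y$. It becomes a step $(X',Y')$ with result $(X\cup Y)'$, where $X'=X\cup I$ if $A_j\subseteq X$, and $X'=X\setminus I$ otherwise. We compare the sizes of $X$ and $X'$ for an outer cluster $X$.

If $X$ contains both $u$ and $u'$, then it contains $I$. If it contains neither, then it is disjoint from $I$. In both cases $X'=X$. If $X$ contains exactly one of them, then it has exactly one leg $f_i$ among $f_0,\dots,f_q$. For $i\in\{0,q\}$, again $X'=X$. For $0<i<q$, the set $X'$ has the strictly smaller leg $g$ or $g'$ in place of $f_i$, and its other legs are those of $X$.

Thus $\#X'\le\#X$, with strict inequality if $e\in\partial X$. By the last expression in Eq.~\eqref{eq:cost}, no step between outer clusters gets more expensive. If the sibling of $S$ were outer, their step would get strictly cheaper, contradicting the optimality of $\tau$.
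\end{proof}

\subsection{Lemma~\ref{lem:count}}

\begin{proof}
The connected sets of matrices are intervals of chains, and there are at most $n^2$ of them.

For the other sets, root $T$ at a junction $x$, and let $P$ be a chain with lower end $y$. A \emph{continuation} along $P$ records how a connected set containing the upper end of $P$ proceeds downward, if it may stop only at marked bonds. It is one of the following:
\begin{itemize}
\item a marked bond $e$ of $P$, with \emph{weight} $w_e$;
\item all of $P$, together with one continuation along each chain $P'$ that descends from $y$, with weight $d_y$ times the product of their weights.
\end{itemize}
Let $\phi(P)$ be the sum of $(\text{weight})^{-4}$ over all continuations along $P$. We show $\phi(P)\le1/2$ by induction from the leaves. There are at most two marked bonds of each size on $P$. The junction $y$ is open or has at least two descending chains. Therefore
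\[
\phi(P)\le2\sum_{w\ge2}w^{-4}+d_y^{-4}\prod_{P'}\phi(P')\le\frac16+\frac14<\frac12 .
\]
Consequently, for any set of chains, there are at most $\beta^4$ ways to choose one continuation along each such that the product of the weights is at most $\beta$.

Let $S\in\F_\beta$, $S\ne V$, contain a junction. Let $e$ be the unmarked bond in $\partial S$, or any bond in $\partial S$ if all are marked. Let $x$ be the end of the chain of $e$ that lies on the side of $S$. Then $x\in S$. The set $S$ is determined by $(e,x)$ and one continuation along each other chain at $x$, and the product of their weights is at most $\#S\le\beta$. There are at most $2(n-1)$ pairs $(e,x)$. Adding $V$ gives the bound.

To list the family, compute for each root $x$ the continuations of weight at most $\beta$ from the bottom up. Combine the lists one chain at a time, discarding combinations of weight above $\beta$. Every list kept has at most $\beta^4$ entries.
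\end{proof}

\subsection{Theorem~\ref{thm:closed}}\label{app:closed}

\begin{proof}
If $k\ge1$, use Lemma~\ref{lem:branch}. The stars take $\mathcal{O}(n\log n)$ operations in total without outer products, and $\mathcal{O}(3^\Delta n)$ with them. For $k=1$ the core is a single tensor. For $k\ge2$ it has at most $k$ leaves. Each of its subtrees then has at most $k$ leaves and is determined by them. By Lemma~\ref{lem:outer}, it suffices to run Eq.~\eqref{eq:dp} over these at most $n^k$ subtrees.

For $k=0$ with outer products, use Lemma~\ref{lem:reroot}. For $k=0$ without them, let $\sigma(u,f)$ be the optimal cost for $u$ to absorb vectors along all of its bonds except $f$. If the bonds $f_1,\dots,f_m$ at $u$ have sizes $w_1\ge\dots\ge w_m$, and $p_t=w_t\cdots w_m$, then
\[
\sigma(u,f_i)=\sum_{t<i}p_t+w_i\sum_{t>i}p_t .
\]
All these values are obtained by sorting and prefix sums. By Lemma~\ref{lem:branch}, the best connected tree whose last bond is $e$ costs $w_e+\sum_u\sigma(u,e_u)$, where $e_u$ is the bond at $u$ in the direction of $e$. Moving $e$ to an adjacent bond changes $e_u$ only at their common end. So one traversal of $T$ evaluates all choices of $e$.
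\end{proof}

\subsection{Lemma~\ref{lem:reduced}}

\begin{proof}
We may assume that $1/\eps$ is an integer. Put $\gamma=1+\eps$ and $z_j=D\gamma^{-j}$. Let $J=\mathcal{O}(L/\eps)$ be minimal with $\gamma z_J<1$. For $F\subseteq E$, write $\omega(F)=\sum_{e\in F}w_e$. A \emph{piece} of $F$ is a component of $T-F$ with at least two tensors.

\emph{Levels of the optimum.} Fix an optimal connected tree, and let $S_e$ be the cluster formed when the bond $e$ is contracted. Then $\OPT=\sum_e w_e\,\#S_e$. Let $E_j=\{e:\#S_e>z_j\}$. By Eq.~\eqref{eq:mono}, we have $\varnothing=E_0\subseteq\dots\subseteq E_J=E$, and the pieces of $E_j$ are clusters of size at most $z_j$. If $e$ first appears in $E_j$, then $z_j<\#S_e$. Hence $z_{j-1}<\gamma\,\#S_e$ and $\sum_{i\ge j}z_i<\gamma\,\#S_e/\eps$. Summing over the bonds gives
\begin{equation}\label{eq:levels}
\sum_{j=1}^J z_{j-1}\,\omega(E_j\setminus E_{j-1})\le\gamma\,\OPT,
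\qquad
\sum_{j=0}^J z_j\,\omega(E_j)\le\frac{\gamma}{\eps}\,\OPT .
\end{equation}

\emph{Windows.} Round every $w_e$ and $d_v$ up to a power of $\rho=1+\eps/(2n)$. Let $\widehat{\#}S$ be the size of $S$ computed from the rounded values. For connected $S$ the size has $|S|+|\partial S|\le n$ factors, so $\#S\le\widehat{\#}S\le\gamma\,\#S$.

Let $h=\eps^{-2}$. For $0\le p<q\le J$ with $q-p\le h$, the \emph{window problem} $(p,q)$ asks for sets $F_{p+1}\subseteq\dots\subseteq F_q\subseteq E$ such that every piece $S$ of $F_j$ has $\widehat{\#}S\le\gamma z_j$. The objective is to minimize
\begin{equation}\label{eq:window}
z_p\,\omega(F_{p+1})+\sum_{j=p+2}^{q}z_{j-1}\,\omega(F_j\setminus F_{j-1}).
\end{equation}

We solve it exactly by dynamic programming on $T$. Label each bond by the first $j$ with $e\in F_j$, or by $\infty$ if there is none. The objective is additive over the bonds. Root $T$ and process the children of each tensor $v$ one at a time. For each level $j$, the state stores two items about the component of $v$ in $T-F_j$, as far as it has been built. These are the exponent of the product of its rounded legs found so far, and a bit that tells whether it has at least two tensors. Initially the exponent is that of $d_v$ and the bit is unset.

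Attach a finished child $v'$ through a bond $e$ with label $\lambda$ as follows. At levels $j<\lambda$, add the two exponents and set the bit. At levels $j\ge\lambda$, add the exponent of $w_e$ to both sides. The component of $v'$ is then complete, and we check its constraint if its bit is set. The components of the root are checked in the same way at the end. For each state, keep the cheapest labeling. The exponents are integers of order $nL/\eps$, so there are $(L/\eps)^{\mathcal{O}(h)}$ states. This also bounds the running time.

\emph{Choosing the windows.} For a shift $t\in\{0,\dots,h-1\}$, use as breakpoints $0$, $J$, and all $j\equiv t \pmod h$ between them. Solve the window problem for each pair of consecutive breakpoints, and keep the shift with the smallest total.

The sets $F_j=E_j$ are feasible for the window $(p,q)$. Their objective value is
\[
z_p\,\omega(E_p)+\sum_{j=p+1}^q z_{j-1}\,\omega(E_j\setminus E_{j-1}).
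\]
Each $p>0$ starts a window for at most one shift, and $\omega(E_0)=0$. By Eq.~\eqref{eq:levels}, the smallest total is therefore at most $\gamma\,\OPT\,(1+1/(\eps h))=\gamma^2\OPT$.

\emph{Building the tree.} Every level $j\in\{1,\dots,J\}$ has now received a set $F_j$ from its window. Let $G_j=F_1\cup\dots\cup F_j$ and $G_0=\varnothing$. For $j\ge1$, each piece of $G_j$ lies in a piece of $F_j$, so it has size at most $\gamma z_j$ by Eq.~\eqref{eq:mono}. This bound also holds for $j=0$. In particular, $G_J$ has no piece, so $G_J=E$.

Contract the bonds of $G_j\setminus G_{j-1}$ for $j=J,\dots,1$, in any order within a level. The cluster formed by $e\in G_j\setminus G_{j-1}$ lies in a piece of $G_{j-1}$. So this step costs at most $\gamma z_{j-1}w_e$, while $e$ contributes $z_{j-1}w_e$ to the objective~\eqref{eq:window} of the window of level $j$. The total cost is at most $\gamma^3\OPT$.
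\end{proof}

\subsection{Lemma~\ref{lem:safe}}

\begin{proof}
We have $\#\{u,v\}=\#u\,\#v/w_e^2<\#u$ and $c(u,v)=\#u\,\#v/w_e\le M^2$.

In an optimal tree for $T$, delete the leaf $v$, suppress its parent, and let the leaf $u$ stand for $\{u,v\}$. This gives a tree for $T/e$. Clusters containing both or neither of $u,v$ keep their size. A cluster $X$ with $u\in X$ and $v\notin X$ gains $v$, which multiplies its size by $\#v/w(v,X)^2\le\#v/w_e^2<1$. A cluster $X\ne\{v\}$ with $v\in X$ and $u\notin X$ becomes $X'=X\setminus\{v\}$. Here $w(v,X')\le\#v/w_e$, so
\[
\#X=\frac{\#X'\,\#v}{w(v,X')^2}\ge\frac{w_e^2}{\#v}\,\#X'>\#X' .
\]
No cluster grows. By Eq.~\eqref{eq:cost}, no surviving step gets more expensive.
\end{proof}

\subsection{Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
We reduce from exact cover by $3$-sets, which is NP-complete~\cite{gj}. Given a universe $U$ of $3q$ elements and a family $\mathcal{X}$ of at least $q$ triples, it asks whether some $q$ triples partition $U$.

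\emph{An assignment problem.} Form a bipartite graph with left side $U\cup\{\star\}$ and right side $\mathcal{X}$. Join each triple to its three elements by edges of weight $1$, and to $\star$ by an edge of weight $3$. Let $m$ be the number of edges, $y_i$ the weight of edge $i$, and $Y=\sum_i y_i$. Define a target vector $t$ with entry $1$ at each element, $3$ at each triple, and $3(|\mathcal{X}|-q)$ at $\star$.

An \emph{assignment} gives each edge $i$ to one of its ends $a(i)$. Its load vector is $\ell_a=\sum_{i:a(i)=a}y_i$. A triple has load $3$ exactly if it takes either its edge to $\star$ alone or its three unit edges alone. If $\ell=t$, the triples of the first kind form an exact cover. Conversely, an exact cover yields an assignment with $\ell=t$.

Give the vertices distinct positive integers $\psi_a$. Let $\psi_\star=1$, and give the elements the numbers $2,\dots,3q+1$. Give each triple the least unused multiple of the product of the numbers of its elements. These numbers are polynomially bounded. For every edge with left end $a$ and right end $b$, the ratio $\psi_b/\psi_a$ is an integer and at least $2$.

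Put $Q_{ab}=1+\min(\psi_a,\psi_b)$. For every nonzero integer vector $z$,
\begin{equation}\label{eq:pd}
z^{\mathsf T}Qz=\sum_{s\ge0}\Bigl(\sum_{a:\,\psi_a\ge s}z_a\Bigr)^2\ge1,
\end{equation}
as one sees by taking $s$ to be the largest $\psi_a$ with $z_a\neq0$.

\emph{Leg sizes.} Below, $\mathcal{O}(\delta^j)$ denotes a quantity bounded in absolute value by $\delta^j$ times a fixed polynomial in the size of the cover instance. We take $1/\delta$ to be a sufficiently large, polynomially bounded integer, and put $K=\delta^{-4}$. For each edge $i$ and each end $a$ of $i$, define
\[
\bar g_{ia}=\delta y_i+\delta^2\Bigl(y_i(Qt)_a-\tfrac12y_i^2Q_{aa}\Bigr),\qquad
o_{ia}=K\delta y_i\psi_a,\qquad
w_{ia}=\left\lfloor\frac{1-\bar g_{ia}}{1/o_{ia}+1/K}\right\rfloor .
\]
Let $x_{ia}=1-w_{ia}/o_{ia}$ and $g_{ia}=x_{ia}-w_{ia}/K$. Since $g_{ia}=1-w_{ia}(1/o_{ia}+1/K)$ and $1/o_{ia}\le\delta^3$, we get
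\begin{equation}\label{eq:expand}
g_{ia}=\bar g_{ia}+\mathcal{O}(\delta^3),\qquad
\frac{w_{ia}}K=\delta y_i\psi_a+\mathcal{O}(\delta^2),\qquad
x_{ia}=\delta y_iQ_{aa}+\mathcal{O}(\delta^2).
\end{equation}

\emph{The network.} The \emph{backbone} is a path of $m+2K$ tensors with bonds of size $K$. Its two end tensors each have an open leg of size $K$. Each of its last $2K$ tensors has a further open leg of size $2$.

The $i$th of its first $m$ tensors carries a \emph{branch} of two tensors for the edge $i$, with left end $a$ and right end $b$. The first tensor of the branch is attached to the backbone by an \emph{inner} bond of size $w_{ib}$ and has an open leg of size $\psi_b/\psi_a$. The second is attached to the first by an \emph{outer} bond of size $w_{ia}$ and has an open leg of size $o_{ia}$. The two open legs of the branch multiply to $o_{ib}$.

There are $n=3m+2K$ tensors, each with at most three legs, and all leg sizes lie between $2$ and $K$. The network is reduced. This is clear at the backbone. On a branch it follows from
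\[
w_{ia}\le o_{ia},\qquad w_{ia}\le w_{ib},\qquad w_{ib}\le w_{ia}\,\psi_b/\psi_a .
\]
The last inequality is equivalent to $x_{ia}\le x_{ib}$, and all three hold by Eq.~\eqref{eq:expand}. By Lemma~\ref{lem:outer}, it suffices to consider connected trees.

\emph{The cost.} Follow a connected tree from its root through the clusters that contain the whole backbone. The last of them is split at a backbone bond. The earlier ones are split at branch bonds, and we call these splits \emph{cuts}. Suppose that the $k$th cut is at a bond of size $w_k$ and multiplies the size of the cluster by $1-x_k$. Put $g_k=x_k-w_k/K$. The steps that form these clusters cost
\[
D\Bigl(\sum_k w_k\prod_{l<k}(1-x_l)+K\prod_l(1-x_l)\Bigr)=DK(1-G),
\qquad G=\sum_k g_k\prod_{l<k}(1-x_l),
\]
where we used $\sum_k x_k\prod_{l<k}(1-x_l)=1-\prod_l(1-x_l)$. Let $G^*$ be the maximum of $G$ over all sequences of cuts. Then $\OPT\ge DK(1-G^*)$.

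Conversely, after any sequence of cuts we may split the backbone in the middle of its last $2K$ tensors. Each side of that bond in $T$ has size at most $KD\,2^{-K}$. By Eq.~\eqref{eq:mono}, each remaining step then costs at most $K^2D\,2^{-K}$. Hence
\begin{equation}\label{eq:optG}
\frac{\OPT}{DK}=1-G^*+\mathcal{O}(\delta^3).
\end{equation}

\emph{First order.} There are three kinds of cuts on branch $i$. Cutting the outer bond has $(x_k,g_k)=(x_{ia},g_{ia})$. Cutting the inner bond first has $(x_k,g_k)=(x_{ib},g_{ib})$, and it removes the whole branch. Cutting the inner bond after the outer one has $1-x_k=(1-x_{ib})/(1-x_{ia})$, and so $g_k=-\delta y_i\psi_a+\mathcal{O}(\delta^2)$.

All $x_k$ and $g_k$ are $\mathcal{O}(\delta)$, so $G=\sum_k g_k+\mathcal{O}(\delta^2)$. Up to $\mathcal{O}(\delta^2)$, branch $i$ contributes $\delta y_i$ if it is cut exactly once, and at most $0$ otherwise. A sequence attaining $G^*$ therefore cuts every branch exactly once. Such sequences correspond to an assignment together with an order of the edges.

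\emph{Second order.} Fix an assignment and number the edges in the order of their cuts. By Eq.~\eqref{eq:expand},
\[
G=\delta Y+\delta^2\Bigl(\ell^{\mathsf T}Qt-\tfrac12\sum_k y_k^2Q_{a(k)a(k)}-\sum_{l<k}y_ly_kQ_{a(l)a(l)}\Bigr)+\mathcal{O}(\delta^3).
\]
We have $Q_{a(l)a(l)}\ge Q_{a(l)a(k)}$, with equality for all $l<k$ if the cuts are sorted by increasing $\psi_{a(k)}$. So the maximum of the bracket over all orders is $\ell^{\mathsf T}Qt-\frac12\ell^{\mathsf T}Q\ell$. With $G_0=\delta Y+\frac12\delta^2\,t^{\mathsf T}Qt$, this gives
\[
G^*=G_0-\frac{\delta^2}2\,\min_\ell\,(\ell-t)^{\mathsf T}Q(\ell-t)+\mathcal{O}(\delta^3),
\]
where $\ell$ ranges over the load vectors of assignments.

By Eq.~\eqref{eq:pd}, the minimum is $0$ if an exact cover exists, and at least $1$ otherwise. Choose $\delta$ so that the error terms here and in Eq.~\eqref{eq:optG} total at most $\delta^2/8$. Then $\OPT/(DK)\le1-G_0+\delta^2/8$ in the first case, and $\OPT/(DK)\ge1-G_0+3\delta^2/8$ in the second. The ratio of these two bounds is at least $1+\delta^2/4>1+1/n$. The network and both bounds are computable in polynomial time.
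\end{proof}

\end{document}
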